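# AVERAGED HISTOGRAMS ARE MINIMAX IN $L_1$, UP TO A FACTOR $\log n$, FOR EVERY σ-LATTICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** We determine, to within a logarithmic factor, how accurately in $L_1$ one can estimate a density which is measurable with respect to a given σ-lattice. Robertson [15] formulated the estimation problem in this generality, which covers monotone densities, unimodal densities with a given mode, and isotone densities on partially ordered sets. Under certain restrictions on the lattice he found the maximum likelihood estimate, and he proved its consistency in three examples. Optimal rates have since been found for a few particular orders. Here the lattice is arbitrary.

Let $(\Omega,\mathcal A,\mu)$ be a σ-finite measure space. Let $\mathcal L\subset\mathcal A$ be a σ-lattice, that is, a family containing $\emptyset$ and $\Omega$ and closed under countable unions and intersections. A function $f$ is called $\mathcal L$-measurable when all the sets $[f>t]$ belong to $\mathcal L$. Throughout, $\mathcal F$ is one of the following convex classes:

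(U) all $\mathcal L$-measurable probability densities, provided there is at least one;

(B) all $\mathcal L$-measurable probability densities bounded by $B$, where $\mu(\Omega)=1$ and $2\le B<\infty$.

We write $\|\cdot\|$ for the norm of $L_1(\mu)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The minimax risk for a sample of $n\ge2$ independent observations is
$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}E_f\|\hat f-f\|.$$

DEFINITION 1.1. Let $\Pi$ be a finite family of disjoint sets of finite measure, called cells. Cells of measure zero are ignored, and the cells need not cover $\Omega$. If $P_n$ is the empirical distribution, the *histogram* on $\Pi$ is $\sum_{A\in\Pi}P_n(A)I_A/\mu(A)$. An *averaged histogram* is a finite convex combination of histograms whose cells and weights do not depend on the sample. We let $H_n$ denote the infimum of the maximum risk over averaged histograms.

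The main result is that, for every σ-lattice and in both cases (U) and (B),
$$R_n\le H_n\le C(\log n)R_n. \tag{1.1}$$
The constant does not depend on the space, the measure, the lattice or $B$. Both risks are determined, to within the factor $\log n$, by a geometric index $r_n$ of the lattice. Two examples indicate what was known before.

EXAMPLE 1.1. For bounded decreasing densities on $[0,1]$, Birgé [3], [4] showed that $R_n$ has order $n^{-1/3}$, found its dependence on $B$, and attained it with a histogram. Biau and Devroye [2] did the same for densities on $[0,1]^d$ which are monotone in each coordinate, where the order is $n^{-1/(d+2)}$. The case $d=2$ is Example 4.1 of [15]. Both the cells and the lower bounds in these papers are built from the coordinates.

EXAMPLE 1.2. Let $\Omega$ be a partially ordered set of $N$ points with counting measure, and let $\mathcal L$ consist of its upper sets. The empirical distribution has risk at most $(N/n)^{1/2}$. Rubinfeld and Vasilyan [16] showed that one can do better on the Boolean cube. The work on general orders known to us concerns testing [1] or regression [8], [11], and does not determine $R_n$.

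Section 2 defines $r_n$, and Sections 3 and 4 prove the upper and lower bounds. The idea is that each mixture of uniform densities on members of $\mathcal L$ defines a metric. If its balls carry much probability, there is a good histogram. If they do not, the lattice operations produce many densities which are hard to distinguish. The plan of turning a case which is hard for linear estimates into one which is hard for all estimates goes back to Donoho, Liu and MacGibbon [10], who used it for Gaussian means under quadratic loss.

Section 5 shows, with a lattice depending on $n$, that the factor $\log n$ in (1.1) cannot be improved. Section 6 treats case (B) further. There a single histogram suffices, at the price of a factor $CB\log^2n$ and an additive term $CBn^{-1/2}$, and this gives a bound for products of lattices. Section 7 constructs in polynomial time, for Example 1.2, an estimate which is minimax up to a factor $C\log N$ and a prescribed additive error.

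The estimates depend on $n$, and outside Section 7 we give no efficient construction. Also, (1.1) carries no information when $R_n$ exceeds a constant multiple of $1/\log n$.

**2. Mixtures and their resolution.** By a *mixture* we mean a finite list of sets $L_i\in\mathcal L$ and numbers $a_i>0$ such that
$$g=\sum_i a_iI_{L_i}\in\mathcal F.$$
Let $G$ be the distribution with density $g$. Put $S_x=\{i:x\in L_i\}$ and $a(S)=\sum_{i\in S}a_i$, so that $g(x)=a(S_x)$. We identify points having the same $S_x$. Then $[g>0]$ becomes a finite set $X$, which we order by writing $x\le y$ when $S_x\subset S_y$.

One can sample from $G$ by choosing $i$ with probability $a_i\mu(L_i)$ and then a uniform point of $L_i$. Given the point $x$, the index $i$ has probability $a_iI_{L_i}(x)/g(x)$. The total variation distance between two such conditional distributions is the metric
$$d(x,y)=1-\frac{a(S_x\cap S_y)}{\max\{g(x),g(y)\}}.$$
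If $g(x)\le g(y)$, then
$$a(S_x\setminus S_y)\le a(S_y\setminus S_x)=d(x,y)g(y),\qquad g(x)\ge(1-d(x,y))g(y). \tag{2.1}$$
If $x\le y$, then $d(x,y)=1-g(x)/g(y)$, and hence
$$d(x,y)\le\log g(y)-\log g(x). \tag{2.2}$$

REMARK 2.1. A non-negative isotone function $f$ on $X$, extended by zero, is $\mathcal L$-measurable. Indeed, for $t\ge0$,
$$[f>t]=\bigcup_{x:f(x)>t}\ \bigcap_{i\in S_x}L_i.$$
Call $\psi$ *admissible* if $\log g+\psi$ is isotone, in which case $ge^\psi$ is $\mathcal L$-measurable. Maxima and minima of admissible functions are admissible. By (2.2), every function with Lipschitz constant at most one is admissible.

DEFINITION 2.1. Let $X$ be any finite set with a pseudometric $d\le1$ and a probability distribution $G$. Let $V(x,r)$ be the closed ball of radius $r$ about $x$. The *resolution* $\rho(x)$ is the least $r\ge0$ such that
$$G(V(x,r))\ge\min\{2/3,\ 1/(nr^2)\},$$
where $1/0=\infty$.

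Roughly, $\rho(x)$ is the radius which equals the relative sampling error of the number of observations in the ball. The definition gives at once
$$\rho(x)\le1,\qquad |\rho(x)-\rho(y)|\le d(x,y),\qquad G(V(x,\rho(x)))\ge1/n. \tag{2.3}$$
We define
$$r_n=\sup\int\rho\,dG,$$
the supremum being over all mixtures.

THEOREM 2.1. *For every σ-lattice and every $n\ge2$, in both cases* (U) *and* (B),
$$\frac{c\,r_n}{\log n}\le R_n\le H_n\le C\,r_n.$$

**3. The upper bound.** Let $P_f$ be the distribution with density $f$. For integrable $u$, let $\Pi u$ equal the average of $u$ on each cell of $\Pi$ and zero off the cells. This operator is a contraction of $L_1$. Consequently $\|u-\Pi u\|\le2\|u-u'\|$ whenever $u'$ is constant on each cell and zero off the cells. Put
$$v(p)=\min\{2p(1-p),\ [p(1-p)/n]^{1/2}\}.$$
The function $v$ is concave, subadditive and symmetric about $1/2$, and has Lipschitz constant 2. Since $E_f|P_n(A)-P_f(A)|\le v(P_f(A))$, the risk of the histogram on $\Pi$ is at most
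$$\ell(\Pi,f)=\|f-\Pi f\|+\sum_{A\in\Pi}v(P_f(A)).$$
Moreover
$$|\ell(\Pi,f)-\ell(\Pi,f')|\le4\|f-f'\|. \tag{3.1}$$

The first lemma uses a greedy selection familiar from facility location; see Mettu and Plaxton [12].

LEMMA 3.1. *In the setting of Definition 2.1, the set $[\rho\le1/8]$ can be divided into at most $n$ cells $A$, with associated points $z_A\in X$, so that*
$$d(x,z_A)\le4\rho(x)\quad(x\in A),\qquad\sum_Av(G(A))\le20\int\rho\,dG.$$

PROOF. Go through $X$ in increasing order of $\rho$. Declare $x$ a center if all earlier centers are farther than $4\rho(x)$ from it. Then assign every point to a nearest center.

Distinct centers satisfy $d(z,z')>4\max\{\rho(z),\rho(z')\}$. The cell of $z$ therefore contains $V(z,\rho(z))$, and by (2.3) there are at most $n$ cells.

Let $x$ be assigned to $z$. Some center $z'$ has $d(x,z')\le4\rho(x)$ and $\rho(z')\le\rho(x)$. Thus $d(x,z)\le4\rho(x)$. If $z\ne z'$, then $4\rho(z)<d(z,z')\le8\rho(x)$. In either case $\rho(z)\le2\rho(x)$.

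If the cell $A$ of $z$ has $G(A)<2/3$, then $G(A)\ge1/(n\rho(z)^2)$, so that
$$v(G(A))\le[G(A)/n]^{1/2}\le\rho(z)G(A)\le2\int_A\rho\,dG.$$
There is at most one other cell. By symmetry and subadditivity its term is at most the sum of the rest. The total is therefore at most $4\int\rho\,dG$.

Finally delete the points with $\rho>1/8$. Their probability is at most $8\int\rho\,dG$, so the total increases by at most $16\int\rho\,dG$. ∎

LEMMA 3.2. *Let $t>52r_n$. For any $f_1,\dots,f_M\in\mathcal F$ and any probability vector $(p_j)$, there is a $\Pi$ with at most $n$ cells such that $\sum_jp_j\ell(\Pi,f_j)<t$.*

PROOF. The simple members of $\mathcal F$ are dense in it. To see this, let $s=2^{-m}\sum_{j=1}^{m2^m}I_{[f>j2^{-m}]}$ and $\varepsilon=1-\int s\,d\mu$, which tends to zero as $m\to\infty$. Use $s/(1-\varepsilon)$ in case (U) and $(1-\varepsilon)s+1-(1-\varepsilon)^2$ in case (B). By (3.1) it now suffices to obtain the bound $52r_n$ for simple $f_j$.

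Write each $f_j$ as a positive combination of indicators of its upper level sets. This represents $g=\sum p_jf_j$ as a mixture. Take $\Pi$ from Lemma 3.1. By concavity,
$$\sum_jp_j\sum_Av(P_{f_j}(A))\le20\int\rho\,dG.$$

Let $u_i$ equal $I_{L_i}(z_A)$ on each cell $A$ and zero elsewhere. For $x\in A$ we have $d(x,z_A)\le1/2$, so (2.1) gives $g(z_A)\le2g(x)$ and
$$\sum_ia_i|I_{L_i}(x)-u_i(x)|\le4d(x,z_A)g(x)\le16\rho(x)g(x).$$
At the other points of $X$ the left side is $g(x)\le8\rho(x)g(x)$, and off $X$ it is zero. Hence
$$\sum_jp_j\|f_j-\Pi f_j\|\le\sum_ia_i\|I_{L_i}-\Pi I_{L_i}\|\le32\int\rho\,dG.$$
Adding the two bounds proves the lemma. ∎

PROOF OF THE UPPER BOUND IN THEOREM 2.1. Fix $t>52r_n$. Suppose that $f_1,\dots,f_M\in\mathcal F$ have mutual distances greater than $5t$. Apply Lemma 3.2 with equal weights. At least half of the $f_j$ satisfy $\|f_j-\Pi f_j\|\le2t$. Their images under $\Pi$ have mutual distances greater than $t$ and lie in the unit ball of a normed space of dimension at most $n$. Comparison of volumes gives $M\le2(1+2/t)^n$. We may therefore take the family to be maximal, so that every member of $\mathcal F$ is within $5t$ of some $f_j$.

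Consider the convex hull in $\mathbb R^M$ of the vectors $(\ell(\Pi,f_j))_{j\le M}$, as $\Pi$ varies. It meets the open set on which all coordinates are less than $t$, since otherwise a separating hyperplane would give a probability vector contradicting Lemma 3.2. Thus there are finitely many $\Pi_k$ and a probability vector $(w_k)$ with $\sum_kw_k\ell(\Pi_k,f_j)<t$ for every $j$. By (3.1),
$$\sum_kw_k\ell(\Pi_k,f)<21t\qquad(f\in\mathcal F).$$
The left side bounds the risk of the corresponding averaged histogram. Let $t$ decrease to $52r_n$. ∎

**4. The lower bound.** We need three lemmas. The first is a form of Assouad's lemma which allows for normalization.

LEMMA 4.1. *Let $g\in\mathcal F$ have distribution $G$, and let $J$ be a finite set. For $\theta\in\{0,1\}^J$ let $\psi_\theta$ take values in $[0,1/8]$, with $ge^{\psi_\theta}$ $\mathcal L$-measurable. Suppose there are numbers $0<\varepsilon_j\le1/8$ and sets $W_j\subset A_j$, the $W_j$ being disjoint, such that:*

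(a) *changing $\theta_j$ from 0 to 1 always increases $\psi_\theta$ by a function lying between $\varepsilon_jI_{W_j}$ and $\varepsilon_jI_{A_j}$;*

(b) *$G(A_j)\le3/4$ and $n\varepsilon_j^2G(A_j)\le1$.*

*Then $R_n\ge c\sum_j\varepsilon_jG(W_j)$.*

PROOF. Let $p_\theta$ be the density proportional to $ge^{\psi_\theta}$, so that $e^{-1/8}g\le p_\theta\le e^{1/8}g$. Let $p$ and $p'$ be the densities before and after a change of $\theta_j$ as in (a). Then $p'=pe^\Delta/\kappa$, where $\Delta$ is the increase in $\psi_\theta$. Since $P_p(A_j)\le0.85$,
$$1\le\kappa\le1+0.85(e^{\varepsilon_j}-1).$$
On $W_j$ it follows that $p'-p\ge0.15\,e^{-1/8}\varepsilon_jp$. Thus
$$\int_{W_j}|p-p'|\,d\mu\ge\varepsilon_jG(W_j)/10.$$
The Kullback–Leibler divergence of $p'$ from $p$ is at most
$$\int\frac{(p'-p)^2}{p}\,d\mu=\kappa^{-2}\operatorname{Var}_p(e^\Delta)\le(e^{\varepsilon_j}-1)^2P_p(A_j)\le2/n.$$

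Two distributions $Q,Q'$ with divergence at most $K$ satisfy $\int\min(dQ,dQ')\ge e^{-K}/2$ ([17], Lemma 2.6). Applying this to the two sample distributions, we obtain for every estimate
$$E_p\int_{W_j}|\hat f-p|\,d\mu+E_{p'}\int_{W_j}|\hat f-p'|\,d\mu\ge c\,\varepsilon_jG(W_j).$$
Average over $\theta$ and sum over $j$. This proves the lemma in case (U).

In case (B) use $(p_\theta+1)/2$, which belongs to $\mathcal F$. The distances are halved and the divergences do not increase. ∎

The next lemma finds well separated pieces of $X$ at all scales at once. It uses the exponential shifts of Miller, Peng and Xu [13]. For $r=1/2,1/4,\dots$ put $X_r=[r<\rho\le2r]$. By Definition 2.1,
$$G(V(x,r))<\min\{2/3,\ 1/(nr^2)\}\qquad(x\in X_r). \tag{4.1}$$

LEMMA 4.2. *In the setting of Definition 2.1, suppose that each $X_r$ has a subset $Z_r$ of at most $m$ points such that every point of $X_r$ is within $\alpha r$ of $Z_r$. Let $0<\beta\le1/2$. Then there is a family of non-empty sets $Y$, each with a scale $r_Y$ and a center $z_Y\in Z_{r_Y}$, such that:*

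(a) $Y\subset X_{r_Y}\cap V\big(z_Y,\ (\alpha+2\beta\log(10m))r_Y\big)$;

(b) $d(Y,Y')\ge\beta\max\{r_Y,r_{Y'}\}$ *for distinct* $Y,Y'$;

(c) $\sum_Yr_YG(Y)\ge\frac18\int\rho\,dG$.

PROOF. Fix $r$. Let $\xi_z$, $z\in Z_r$, be independent exponential variables with mean $2\beta r$, and put $t_z(x)=\xi_z-d(x,z)$. Let $Y_z$ consist of those $x\in X_r$ for which $t_z(x)\ge t_{z'}(x)+\beta r$ for all $z'\ne z$. Each $t_z-t_{z'}$ has Lipschitz constant at most 2, so these sets are at mutual distance at least $\beta r$. Comparison with the nearest center shows that $d(x,z)\le\alpha r+\xi_z$ on $Y_z$.

For all real $s$ we have $P(\xi_z\ge s+\beta r)\ge e^{-1/2}P(\xi_z\ge s)$. Conditioning on the other variables, we see that $P(x\in Y_z)$ is at least $e^{-1/2}$ times the probability that $t_z(x)$ is the largest. Hence each $x\in X_r$ lies in some $Y_z$ with probability at least $e^{-1/2}>0.6$.

The probability that some $\xi_z$ exceeds $2\beta r\log(10m)$ is at most $0.1$. There is therefore an outcome for which none does and $G(\bigcup_zY_z)\ge G(X_r)/2$.

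Do this for every $r=2^{-j}$. Keep the scales with $j$ even or those with $j$ odd, whichever contribute more to $\sum_rrG(X_r)\ge\frac12\int\rho\,dG$. This gives (a) and (c). If $r'\le r/4$, then $\rho>r$ on $X_r$ and $\rho\le r/2$ on $X_{r'}$. So (b) holds across scales by (2.3). ∎

By (b), the functions
$$\tau_Y(x)=\big(\beta r_Y/2-d(x,Y)\big)^+ \tag{4.2}$$
are positive on disjoint sets. Each is bounded by $1/8$ and has Lipschitz constant at most one.

The sets $Y$ may carry too much probability for Lemma 4.1. We shall cut them up by means of a random isotone function, which is a rounded form of the minimum-value sketches of Broder [5] and Cohen [7].

LEMMA 4.3. *For every mixture there is a random, integer-valued, isotone function $h$ on $X$ such that, for all $x$ and $y$,*

(a) $E[h(x)-h(y)]=\log g(x)-\log g(y)$;

(b) $\operatorname{Var}[h(x)-h(y)]\le24\,d(x,y)$;

(c) $P(h(x)\ne h(y))\ge d(x,y)/10$.

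PROOF. Let $\zeta_i$ be standard exponential variables and $U$ a uniform variable on $[0,1]$, all independent. For a non-empty set $S$ of indices put
$$M(S)=\max_{i\in S}a_i/\zeta_i,\qquad h(S)=\lfloor\log M(S)+U\rfloor,$$
and let $h(x)=h(S_x)$. This function is isotone. The variable $a(S)/M(S)$ is standard exponential. Given the $\zeta_i$, the mean of $h(S)$ is $\log M(S)$. These facts prove (a), and also give $\operatorname{Var}h(S)\le\pi^2/6+1/4<2$. Thus (b) holds when $d(x,y)\ge1/2$.

Suppose that $S\subset S'$ and $a(S)=(1-\delta)a(S')$, where $\delta<1/2$. Put $D=\log M(S')-\log M(S)$. For $t\ge0$,
$$P(D>t)=\frac{\delta}{\delta+(1-\delta)e^t}\le2\delta e^{-t}.$$
Given the $\zeta_i$, the difference $h(S')-h(S)$ lies in $[0,D+1]$ and has mean $D$. Its second moment is therefore at most $E(D^2+D)\le6\delta$. If $d(x,y)<1/2$, apply this with $S=S_x\cap S_y$ and with $S'=S_x$ and $S'=S_y$. In both cases $\delta\le d(x,y)$, and (b) follows.

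For (c), suppose $g(x)\le g(y)$ and condition on $U$. Choose $t\in[g(y),\,e\,g(y))$ so that $\log t+U$ is an integer. The event $M(S_x)<t\le M(S_y\setminus S_x)$ implies $h(x)<h(y)$. By independence and (2.1), its probability is
$$e^{-g(x)/t}\big(1-e^{-d(x,y)g(y)/t}\big)\ge e^{-1}\big(1-e^{-d(x,y)/e}\big)\ge d(x,y)/10.$$
This completes the proof. ∎

PROOF OF THE LOWER BOUND IN THEOREM 2.1. Fix a mixture with $\int\rho\,dG>0$. Let $Z_r$ be a maximal subset of $X_r$ with mutual distances greater than $4r$. The balls $V(z,2r)$, $z\in Z_r$, are disjoint and have probability at least $1/n$. We may thus apply Lemma 4.2 with $m=n$, $\alpha=4$ and $\beta=1/2$.

Consider one of the resulting sets $Y$, with scale $r$ and center $z$. On $Y$ we have $d(x,z)\le11r\log n$ and $\tau_Y=r/4$. Let
$$k=k_Y=\lceil Kr^{-1}\log n\rceil,$$
where $K$ is a large absolute constant. Take independent copies $h_1,\dots,h_k$ of $h$, with average $\bar h$. Divide $X$ into *classes* according to the value of $(h_1,\dots,h_k)$, and write $A(x)$ for the class of $x$. Put
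$$e_Y(x)=\bar h(x)-\bar h(z)-\log g(x)+\log g(z).$$

Fix $x\in Y$. By Lemma 4.3, $e_Y(x)$ has mean zero and variance at most $264r^2/K$, and
$$E\,G\big(A(x)\setminus V(x,r)\big)\le(1-r/10)^k\le n^{-K/10}.$$
If $K$ is large enough, then $1/k\le r/16$, and with probability at least $1/2$ we have both
$$|e_Y(x)|\le r/16,\qquad G\big(A(x)\setminus V(x,r)\big)\le1/(12n). \tag{4.3}$$
Fix an outcome for which the set $Y^*$ of points of $Y$ satisfying (4.3) has $G(Y^*)\ge G(Y)/2$. By (4.1), every class $A$ which meets $Y^*$ satisfies
$$G(A)\le\min\{3/4,\ 2/(nr^2)\}. \tag{4.4}$$

Carry this out for every $Y$. Let $J$ consist of the pairs $(Y,A)$ in which $A$ is one of the classes constructed for $Y$ and meets $Y^*$. For $\theta\in\{0,1\}^J$ define
$$\varphi_{Y,\theta}=\frac{r_Y}{8}+e_Y+\frac1{k_Y}\sum_{A:(Y,A)\in J}\theta_{Y,A}I_A,\qquad
\psi_\theta=\max_Y\min\{\tau_Y,\ \varphi_{Y,\theta}^+\}.$$

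Each $\varphi_{Y,\theta}$ is admissible. Indeed, $\log g+\varphi_{Y,\theta}$ differs by a constant from $\bar h+k^{-1}\sum_A\theta_{Y,A}I_A$. This function is constant on classes. If $x\le y$ lie in different classes, then $\bar h(y)\ge\bar h(x)+1/k$, while the second term falls by at most $1/k$. By Remark 2.1, $\psi_\theta$ is admissible as well. Its values lie in $[0,1/8]$.

On $Y^*$ we have $0\le\varphi_{Y,\theta}\le r_Y/4=\tau_Y$, and all other $\tau_{Y'}$ vanish. So $\psi_\theta=\varphi_{Y,\theta}$ there. Condition (a) of Lemma 4.1 therefore holds for $j=(Y,A)$ with
$$\varepsilon_j=1/k_Y,\qquad A_j=A,\qquad W_j=A\cap Y^*.$$
These $W_j$ are disjoint, and condition (b) follows from (4.4). We conclude that
$$R_n\ge c\sum_Y\frac{G(Y^*)}{k_Y}\ge\frac{c}{\log n}\sum_Yr_YG(Y)\ge\frac{c}{\log n}\int\rho\,dG.$$
Taking the supremum over mixtures completes the proof. ∎

**5. The logarithm is necessary.** Let $\Omega=[0,1]^q\times[0,1]$, with Lebesgue measure. Write $(x,t)\le(x',t')$ when $\max_i|x_i-x_i'|\le t'-t$. Let $\mathcal L$ consist of the Borel upper sets, and take case (B) with $B=2$.

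THEOREM 5.1. *If $n\ge9$ and $q=\lfloor\log_9n\rfloor$, then for this σ-lattice*
$$H_n\ge c,\qquad r_n\ge c,\qquad R_n\le C/\log n.$$

PROOF. We begin with $H_n$. An averaged histogram has the form $\hat f=n^{-1}\sum_j\kappa(\omega_j,\cdot)$, where the $\omega_j$ are the observations and the kernel $\kappa$ is symmetric and non-negative. Let $T$ be the operator with this kernel, and let $\nu$ be the measure on $\Omega^2$ with density $\kappa$.

If the maximum risk is $\delta$, then $\|Tf-f\|\le\delta$ for $f\in\mathcal F$. For $L\in\mathcal L$, both $1$ and $I_L+1-\mu(L)$ belong to $\mathcal F$. Hence $\|TI_L-I_L\|\le2\delta$, and
$$\int|I_L(\omega)-I_L(\omega')|\,d\nu=2\int_{\Omega\setminus L}TI_L\,d\mu\le4\delta.$$
Apply this to the upper sets $[t>s]$, $0\le s\le1$, and $[t+x_i>s]$, $0\le s\le2$, and integrate over $s$. The triangle inequality then gives $\int|x_i-x_i'|\,d\nu\le12\delta$.

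Call two points *near* if $\sum_i|x_i-x_i'|\le q/1000$. The pairs which are not near have $\nu$-measure at most $12000\delta$. The set $W$ of points near some observation has
$$\mu(W)\le n(2q/1000)^q/q!\le81^q(2e/1000)^q\le1/2.$$
For the uniform density we therefore obtain
$$\delta\ge E\int_{\Omega\setminus W}(1-\hat f)\,d\mu\ge\tfrac12-12000\delta.$$
Thus $H_n\ge c$, and $r_n\ge c$ by Theorem 2.1.

To bound $R_n$ we use the theorem of Yatracos [18] (see also [9], Chapter 7): a class of densities which is covered by $M$ balls of $L_1$ radius $\varepsilon$ has minimax risk at most $C\{\varepsilon+[n^{-1}\log(2M)]^{1/2}\}$. Our covering adapts the low-degree approximation of monotone Boolean functions by Bshouty and Tamon [6].

Up to a null set, each $L\in\mathcal L$ has the form $[t>u(x)]$, where $u:[0,1]^q\to[0,1]$ has Lipschitz constant at most one for the maximum norm. In particular $\sum_i|\partial_iu|\le1$ almost everywhere. Let $E_{i,l}$ denote averaging in the $i$th coordinate over dyadic intervals of length $2^{-l}$. For $A\subset[0,1]^q$ put
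$$J(A)=\sum_{i=1}^q\sum_{l\ge0}\|I_A-E_{i,l}I_A\|_2^2.$$
The $(i,l)$ term is $\frac12E|I_A(x)-I_A(x')|$, where $x$ is uniform and $x'$ results from redrawing $x_i$ within its dyadic interval. Since $E|u(x)-u(x')|\le2^{-l}\int|\partial_iu|$, we have
$$\int_0^1J([u>s])\,ds\le1.$$
Hence for some $s\in[0,1/q)$ the sets $A_j=[u>s+j/q]$, $0\le j<q$, satisfy
$$q^{-1}\sum_jJ(A_j)\le1,\qquad\Big|u-q^{-1}\sum_jI_{A_j}\Big|\le1/q. \tag{5.1}$$

In the Haar basis of $[0,1]$, give level 0 to the constant and level $l\ge1$ to the $2^{l-1}$ functions supported on intervals of length $2^{1-l}$. Give each product of $q$ such functions the sum of their levels. Then $J(A)$ is the sum of the squared coefficients of $I_A$, weighted by their levels. Let $\mathcal H$ be the span of the products of level at most $q$. Its dimension is at most $\binom{2q}{q}2^q\le8^q$, and its squared $L_2$ distance from $I_A$ is at most $J(A)/q$.

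Take a $q^{-1/2}$-net of the $L_2$ unit ball of $\mathcal H$ with at most $(3q)^{8^q}$ members. By orthogonality, some member $w$ has $\|I_A-w\|_2^2\le(J(A)+1)/q$. The set $[w>1/2]$ then differs from $A$ by measure at most $4(J(A)+1)/q$.

By (5.1), $u$ is thus specified to within $9/q$ in $L_1$ by $q$ members of the net, and so is $I_L$. Each $f\in\mathcal F$ is uniformly within $2/q$ of $(2/q)\sum_{0\le j<q}I_{[f>2j/q]}$. Hence $\mathcal F$ is covered by $M$ balls of radius $20/q$, where $\log M\le q^28^q\log(3q)$. Since $n\ge9^q$, it follows that $R_n\le C/q$. ∎

**6. A single histogram for bounded densities.** In case (B) there is a simpler index, and averaging can be avoided at the cost of a second logarithm. The *atoms* of $L_1,\dots,L_k$ are the cells of the partition of $\Omega$ which these sets generate. Define
$$b_n=\sup_{k\ge1}\ \sup_{L_1,\dots,L_k\in\mathcal L}\ \sum_A\min\{\mu(A)/k,\ [\mu(A)/n]^{1/2}\},$$
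where the sum is over the atoms with $0<\mu(A)\le1/2$. Thus $b_n$ measures how finely a few members of $\mathcal L$ can divide the space.

THEOREM 6.1. *In case* (B), *$R_n\ge cb_n$. Moreover, there is a single histogram, with cells not depending on the sample, whose maximum risk is at most*
$$CB\,(b_n\log^2n+n^{-1/2}).$$

PROOF. For the lower bound apply Lemma 4.1 with $g=1$, indexing by the atoms in the sum. Take both sets associated with $A$ equal to $A$, and put
$$\varepsilon_A=\tfrac1{16}\min\{1/k,\ [n\mu(A)]^{-1/2}\},\qquad
\psi_\theta=\frac1{16k}\sum_iI_{L_i}+\sum_A\theta_A\varepsilon_AI_A.$$
Since $\varepsilon_A\le1/(16k)$, this is an isotone function of $S_x$. So $e^{\psi_\theta}$ is $\mathcal L$-measurable, as in Remark 2.1, and the bound follows.

For the upper bound put $b=b_n+1/n$. We construct cells in stages. Let $F$ be the set not yet covered, initially $\Omega$, and let $p=\mu(F)$. Stop if $p\le4b$. Otherwise put $k=\lfloor p/(2b)\rfloor\ge p/(4b)$, and call a set *large* if its measure exceeds $\min\{1/2,k^2/n\}$.

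Choose $L_1,\dots,L_k$ successively, starting afresh at each stage. Having chosen $t$ of them, let
$$\gamma_t=\sup_{L\in\mathcal L}\ \sum_A\int_{A\cap F}|I_L-\mu(L\mid A)|\,d\mu,$$
where $A$ runs over their large atoms. Take for $L_{t+1}$ a set attaining at least $\gamma_t/2$. With $A_t(x)$ denoting the atom containing $x$, put
$$\Phi_t=-\int_F\log\big(\mu(A_t(x))+1/n\big)\,d\mu(x).$$
The total increase of $\Phi_t$ is at most $p\log(2n)$. If $A_t(x)=A$ is large, then $\mu(A)\ge1/n$, and
$$-\log\frac{\mu(A_{t+1}(x))+1/n}{\mu(A)+1/n}\ge\frac{\mu(A)-\mu(A_{t+1}(x))}{2\mu(A)}=\tfrac12\big|I_{L_{t+1}}(x)-\mu(L_{t+1}\mid A)\big|.$$
At other points the left side is non-negative. Hence $\Phi_{t+1}-\Phi_t\ge\gamma_t/4$, and some $t<k$ has $\gamma_t\le16b\log(2n)$.

For this $t$, take as new cells the sets $A\cap F$ with $A$ a large atom. Extend $L_1,\dots,L_t$ to a list of length $k$ by repeating $\Omega$. The definition of $b_n$ then has two consequences. First, the atoms which are not large have total measure at most $kb_n\le p/2$. Second, allowing for one atom of measure greater than $1/2$, the square roots of the measures of the new cells have sum at most $n^{1/2}b_n+p^{1/2}$.

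The uncovered measure is at least halved at each stage, so there are at most $\log_2n$ stages. Each contributes at most $2\gamma_t$ to $\|I_L-\Pi I_L\|$, and the part left uncovered contributes at most $4b$. The resulting family $\Pi$ therefore satisfies
$$\sup_{L\in\mathcal L}\|I_L-\Pi I_L\|\le Cb\log^2n,\qquad
\sum_{A\in\Pi}\mu(A)^{1/2}\le n^{1/2}b_n\log_2n+4. \tag{6.1}$$
Finally, $f=\int_0^BI_{[f>s]}\,ds$ and $v(P_f(A))\le[B\mu(A)/n]^{1/2}$. Together with (6.1) these give the stated bound on $\ell(\Pi,f)$. ∎

Histograms on different spaces can be multiplied. This yields a statement about minimax risks alone. Define the *product* of σ-lattices $\mathcal L_1,\dots,\mathcal L_m$ on probability spaces to consist of the measurable sets all of whose sections in the $i$th direction belong to $\mathcal L_i$, for every $i$. The product space carries the product measure.

COROLLARY 6.1. *Fix $m\ge2$ and $B$, and take case* (B) *throughout. If the minimax risk for $\mathcal L_i$ is $O(n^{-1/(2+D_i)})$, where $D_i\ge0$, then the minimax risk for the product is*
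$$O\big(n^{-1/(2+D_1+\cdots+D_m)}\log^mn\big).$$

PROOF. Put $\varepsilon=n^{-1/(2+\sum D_i)}$ and apply (6.1) to $\mathcal L_i$ with sample size $\lceil\varepsilon^{-2-D_i}\rceil$. The corresponding $b$ is $O(\varepsilon)$ by Theorem 6.1. The two bounds in (6.1) are thus $O(\varepsilon\log^2n)$ and $O(\varepsilon^{-D_i/2}\log n)$.

Use the products of the cells. Averaging in one coordinate is a contraction, so the first bounds add, while the second bounds multiply. The risk is therefore
$$O\big(\varepsilon\log^2n+n^{-1/2}\varepsilon^{-\sum D_i/2}\log^mn\big)=O(\varepsilon\log^mn),$$
as claimed. ∎

For instance, $k$ nested sets have at most $k+1$ atoms, so that $b_n\le Cn^{-1/3}$ whenever $\mathcal L$ is a chain. The exponents in Example 1.1 correspond to $D_i=1$.

**7. Computation on a finite partially ordered set.** We return to Example 1.2, in case (U) with $N\ge2$. Here the mixture can be replaced by a single density $g\in\mathcal F$. On $X=[g>0]$, join each pair $x\le y$ by an undirected edge of length $1-g(x)/g(y)$. Let $d_g$ be the shortest path distance, truncated at one, and let $\rho_g$ be the corresponding resolution. Put
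$$s_n=\sup_{g\in\mathcal F}\int\rho_g\,dG.$$

THEOREM 7.1. *For every partial order on $N\ge2$ points with counting measure,*
$$\frac{c\,s_n}{\log N}\le R_n\le44\,s_n.$$
*Given $0<\eta<1$, one can compute, in time polynomial in $N$, $\log n$ and $1/\eta$, an averaged histogram whose maximum risk is at most*
$$44s_n+\eta\le C(\log N)R_n+\eta.$$

PROOF. The set $X$ is an upper set and $d_g$ satisfies (2.2). Hence $ge^\psi$ is isotone whenever $\psi$ has Lipschitz constant at most one.

Apply Lemma 4.2 with $Z_r=X_r$, $m=N$, $\alpha=0$ and $\beta=1/(4\log(10N))$. The function $\tau_Y$ of (4.2) vanishes outside $V(z_Y,r_Y)$. By (4.1), Lemma 4.1 applies with
$$\psi_\theta=\max_Y\theta_Y\tau_Y,\qquad W_Y=Y,\qquad A_Y=V(z_Y,r_Y),\qquad\varepsilon_Y=\beta r_Y/2.$$
This proves the lower bound.

For the construction we average good responses to a sequence of metrics, as in Räcke's work on routing [14], using the gradient method of Zinkevich [19]. Let $\mathcal K$ be the polytope of pairs $w=(g,D)$ in which $g\in\mathcal F$ and $D\le1$ is a pseudometric on $\Omega$ with
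$$D(x,y)\le g(y)-g(x)\qquad(x\le y).$$
For a family $\Pi$ with associated points $z_A$, put
$$\lambda_\Pi(w)=2\sum_{A\in\Pi}\sum_{x\in A}D(x,z_A)+G\Big(\Omega\setminus\bigcup_{A\in\Pi}A\Big)+\sum_{A\in\Pi}v(G(A)).$$
This is a concave function of $w$. If $f\in\mathcal F$ and $D_f(x,y)=|f(x)-f(y)|$, then $(f,D_f)\in\mathcal K$ and
$$\ell(\Pi,f)\le\lambda_\Pi(f,D_f). \tag{7.1}$$

Given $w=(g,D)$, let $\Pi(w)$ be the family which Lemma 3.1 produces from $d_g$. If $x\in A$, a shortest path from $x$ to $z_A$ has length at most $1/2$. Its edge lengths $\delta_i$ satisfy $\prod(1-\delta_i)\ge1/2$, so $g\le2g(x)$ along it. Adding along the path gives
$$D(x,z_A)\le2g(x)d_g(x,z_A)\le8g(x)\rho_g(x).$$
Therefore
$$\lambda_{\Pi(w)}(w)\le(16+8+20)\int\rho_g\,dG\le44s_n. \tag{7.2}$$

Start from the point $w_1$ at which $g$ is uniform and $D=0$. Put $\Pi_t=\Pi(w_t)$, and let $\nabla_t$ be a supergradient of $\lambda_{\Pi_t}$ at $w_t$. We may take $|\nabla_t|^2\le8N$. Let $w_{t+1}$ be the Euclidean projection of $w_t+\sigma\nabla_t$ on $\mathcal K$. For every $w\in\mathcal K$, concavity gives
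$$2\sigma\{\lambda_{\Pi_t}(w)-\lambda_{\Pi_t}(w_t)\}\le|w_t-w|^2-|w_{t+1}-w|^2+8N\sigma^2.$$
The squared diameter of $\mathcal K$ is at most $2N^2$. Take $\sigma=\eta/(16N)$ and $T=\lceil64N^3/\eta^2\rceil$. Summing over $t\le T$ and using (7.2), we obtain
$$T^{-1}\sum_{t\le T}\lambda_{\Pi_t}(w)\le44s_n+\eta/2\qquad(w\in\mathcal K).$$
By (7.1) this bounds the risk of the average of the $T$ histograms. Letting $\eta\to0$ gives $R_n\le44s_n$.

Each step requires shortest paths, the greedy selection of Lemma 3.1, and one convex quadratic program with $O(N^3)$ constraints. For rational input these take polynomial time; note that $\rho_g^2$ is then rational. To keep the numbers of polynomial length, round $w_t+\sigma\nabla_t$ to a grid before projecting it. A mesh of size $c(\eta/N)^C$ adds at most $\eta/2$ to the last bound. ∎
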